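# Polynomial-Time Learning of Multiclass Naive Bayes Classifiers under Unknown Class-Conditional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Naive Bayes classifiers with $K$ classes whose training labels are corrupted by an unknown noise matrix. Denis, Magnan and Ralaivola showed how to remove such noise when $K=2$. We give an algorithm for every $K$ whose running time and sample size are polynomial in $K$, the number and size of the attributes, the inverse accuracy and two condition numbers. It suffices that the noise be invertible and that the class distributions remain linearly independent when any one attribute is deleted. No anchor points and no rank condition on low-order moments are needed. The estimates converge at the optimal rate $n^{-1/2}$, and a polynomial dependence on both condition numbers is unavoidable. We also show that our hypothesis cannot be weakened to identifiability unless NP = RP.

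## 1. Introduction

A Naive Bayes classifier is trained by counting, whatever the number $K$ of classes. This is no longer true under *class-conditional classification noise* (CCCN), where class $k$ is reported as $z$ with an unknown probability $T_{kz}$. The examples carrying a given label then follow a mixture of $K$ product distributions, and these mixtures have to be unmixed. Denis et al. (2006, Proposition 2) solved this problem for $K=2$ by explicit formulas, which apply when the two classes differ on two attributes. They left the rate of convergence open. Later work has established identifiability for larger $K$ (Allman et al., 2009; Liu et al., 2023) and analysed several estimators (Hirose et al., 2026; Kanamori et al., 2026). To our knowledge, however, the available time bounds are either superpolynomial in $K$ or require statistics, chosen in advance, whose class means have rank $K$.

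We show that this requirement is unnecessary. Our main result, Theorem 1, recovers $K$ product distributions and all the mixture coefficients from samples of $K$ mixtures, in time polynomial in all the parameters. For $K=2$ it applies to exactly the models covered by the formulas of Denis et al. For general $K$ it applies, for instance, whenever every two classes differ by $\zeta$ on about $8\zeta^{-2}\ln K$ attributes, which may depend on the pair. This includes models whose coefficients are not determined by the marginals on $K-2$ attributes. We deduce that a classifier of nearly optimal risk can be learned in polynomial time under CCCN.

The difficulty is to find, among the exponentially many functions of the attributes, $K$ statistics that tell the classes apart. We construct them by learning the noisy distributions on longer and longer intervals of attributes. Each step may multiply the error by a polynomial factor. We compensate with an identity that approximates a product distribution, from estimates on shorter intervals, with an error of the *third* order in theirs. The error then does not grow with the length of the interval.

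Section 2 fixes the notation and reviews earlier work. Section 3 relates CCCN to mixtures and discusses our hypothesis. Section 4 contains the algorithms and their analysis. Statistical and computational lower bounds are proved in Section 5.

## 2. Preliminaries

### 2.1. The Naive Bayes Model

Let $X=\prod_{i=1}^m X^i$ with $|X^i|\le b$, and let there be $K\ge2$ classes. Class $k$ has prior $w_k>0$ and product distribution $P_k=p_k^1\otimes\cdots\otimes p_k^m$. The Bayes classifier is $x\mapsto\arg\max_k w_kP_k(x)$. The marginal of a distribution $P$ on a set $J$ of attributes is written $P^J$, and $-i$ denotes the set of all attributes except $i$.

For functions and row vectors, $\|\cdot\|$ is the $\ell_1$ norm and $|\cdot|_\infty$ is the largest absolute entry. For matrices, $\|\cdot\|$ is the largest $\ell_1$ norm of a row; this norm is submultiplicative. The all-ones column is $\mathbf 1$. For a real vector $y$ with positive part $y_+$, let $\operatorname{nor}(y)=y_+/\|y_+\|$, or the uniform distribution if $y_+=0$.

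Given distributions $g_1,\dots,g_N$ with sum $\nu$, their *posteriors* are the functions $\varphi_l=g_l/\nu\in[0,1]$, set to $0$ where $\nu=0$. Their *Gram matrix* is the symmetric matrix $\Gamma_{ll'}=\mathbb E_{g_l}\varphi_{l'}$.

**Lemma 1.**

(i) *If $q\ge0$, then $\big\|\,\|q\|\operatorname{nor}(y)-q\,\big\|\le2\|y-q\|$.*

(ii) *For every $d\in\mathbb R^N$, $\|\sum_l d_lg_l\|^2\le N\,d\Gamma d^\top$.*

*Proof.* (i) We have $\|q\|\operatorname{nor}(y)-q=(\|q\|-\|y_+\|)\operatorname{nor}(y)+(y_+-q)$. Each term has norm at most $\|y_+-q\|\le\|y-q\|$.

(ii) We have $d\Gamma d^\top=\sum_{x:\nu(x)>0}(\sum_l d_lg_l(x))^2/\nu(x)$ and $\sum_x\nu(x)=N$. Apply the Cauchy–Schwarz inequality. □

### 2.2. Earlier Work on Mixtures of Product Distributions

Label noise can be removed under irreducibility assumptions (Scott et al., 2013; Katz-Samuels et al., 2019). These fail when all the probabilities $p_k^i(a)$ are positive.

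Conditional independence leads instead to identifiability through Kruskal's theorem (Allman et al., 2009). In particular, an invertible noise matrix is identifiable when $K$ attributes each distinguish all the classes (Liu et al., 2023). Hirose et al. (2026) prove the asymptotic normality of moment estimators for $K=2$. Kanamori et al. (2026) treat several mixtures of $K$ components, which need not be full products. For products, their rank condition requires two attributes whose marginals span spaces of total dimension greater than $K+1$. It therefore forces $K\le2b-2$.

For a single mixture over binary attributes, the algorithms of Feldman et al. (2008) and Chen and Moitra (2019) have exponents $O(K^3)$ and $O(K^2)$. Gordon et al. (2024) identify the parameters at cost $(1/\zeta)^{O(K)}$ from $2K-1$ attributes that each separate all the classes by $\zeta$.

Spectral methods are polynomial in $K$ when they are given statistics whose class means have rank $K$ (Mossel & Roch, 2006; Anandkumar et al., 2012; Jain & Oh, 2014). Grouping attributes increases the rank, but the tables grow exponentially with the size of the groups.

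## 3. Multiclass Learning under CCCN

The learner sees independent pairs $(x,z)$ with distribution $\sum_kw_kT_{kz}P_k(x)$, where $T$ is an unknown invertible stochastic matrix. Its risk is measured on clean labels. Label $z$ has probability $q_z=\sum_kw_kT_{kz}$, and the distribution of $x$ given $z$ is

$$Q_z=\sum_{k=1}^K A_{zk}P_k,\qquad z=1,\dots,K,\tag{1}$$

with $A_{zk}=w_kT_{kz}/q_z$.

We call a *model* any system (1) in which the $P_k$ are product distributions and $A$ is an invertible stochastic matrix. We write $B=A^{-1}$, and $\kappa$ denotes a known bound on $\|B\|$. Since $B\mathbf 1=\mathbf 1$, we have $\kappa\ge1$. A model is *identifiable* if the $Q_z$ determine it up to a permutation of the components.

For a set $J$ of attributes, let

$$\lambda(J)=\min_{\|c\|=1}\Big\|\sum_kc_kP_k^J\Big\|.$$

This quantity is nondecreasing in $J$. Suppose that the $P_k$ are distinct and that $A$ has positive entries. Then identifiability requires $\lambda(\{1,\dots,m\})>0$. Indeed, a relation $\sum_kc_kP_k=0$ implies $\sum_kc_k=0$, so a small multiple of $c$ can be added to a row of $A$ without changing (1). We ask for linear independence with one attribute to spare.

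**Definition 1.** *Let $0<\gamma\le1$. The family $(P_k)$ is* $\gamma$-regular *if, for all $k\ne l$, some attribute $i$ satisfies $\|p_k^i-p_l^i\|\ge\gamma$ and $\lambda(-i)\ge\gamma$.*

**Proposition 1.** *Let $\lambda=\min_i\lambda(-i)$.*

(a) *If $\lambda>0$, the family is $(\lambda/m)$-regular.*

(b) *If each pair $k\ne l$ satisfies $\|p_k^i-p_l^i\|\ge\zeta$ for at least $1+8\zeta^{-2}\ln(4K)$ attributes, then $\lambda\ge1/2$.*

(c) *If each pair satisfies this inequality for at least $K$ attributes, then $\lambda\ge(\zeta/2)^{K-1}/K$.*

(d) *If all attributes have $b$ values and $K\le b^{m-1}$, then $\lambda>0$ for almost all parameters.*

*Proof.* (a) We have $2\lambda\le\|P_k-P_l\|\le\sum_i\|p_k^i-p_l^i\|$.

For the other claims, fix $i$ and a vector $c$ with $\|c\|=1$.

(b) The affinity $\sum_a\sqrt{p(a)p'(a)}$ is multiplicative over attributes and is at most $(1-\|p-p'\|^2/4)^{1/2}$. Hence $P_k^{-i}$ and $P_l^{-i}$ have affinity at most $1/(4K)$. The maximum likelihood rule $\hat k(x^{-i})$ therefore errs with probability at most $1/4$ under each class. The function $\psi=\operatorname{sign}(c_{\hat k})$ satisfies $|\psi|\le1$ and $\sum_kc_k\mathbb E_{P_k}\psi\ge1/2$.

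(c) Take $k$ with $|c_k|\ge1/K$. For $l\ne k$, choose greedily distinct attributes $i_l\ne i$, and sets $E_l$ with $|p_k^{i_l}(E_l)-p_l^{i_l}(E_l)|\ge\zeta/2$. The function
$$\prod_{l\ne k}\big(1\{x^{i_l}\in E_l\}-p_l^{i_l}(E_l)\big)$$
is bounded by $1$. Its mean is $0$ under each $P_l$ with $l\ne k$, and has modulus at least $(\zeta/2)^{K-1}$ under $P_k$.

(d) Distinct point masses are linearly independent. Hence some $K\times K$ minor of the table $(P_k^{-i}(x))$ is a nonzero polynomial in the parameters. □

For $K=2$, a family is thus regular for some $\gamma$ exactly when the classes differ on two attributes.

Regularity need not be visible in low-order marginals. Let $p_k^i$ be the Bernoulli distribution with mean $k/K$, and let $m\ge1+2K^2\ln(4K)$. By (b), $\lambda\ge1/2$. However, $c_k=(-1)^k\binom{K-1}{k-1}$ annihilates all polynomials in $k$ of degree at most $K-2$. So $\sum_kc_kP_k^J=0$ whenever $|J|\le K-2$, and all these marginals together do not determine a positive matrix $A$.

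## 4. Learning $K$ Product Distributions from $K$ Mixtures

### 4.1. Formulas for the Mixture Coefficients

We begin with exact distributions. The diagonalization used here is classical (Leurgans et al., 1993; Chang, 1996). Posteriors of the observed mixtures have also been used as features before, under anchor assumptions (Roberts et al., 2022).

Fix an attribute $i$ and functions $\varphi_1,\dots,\varphi_K$ of the other attributes. Define $K\times K$ matrices by

$$(M_{i,a})_{zz'}=\mathbb E_{Q_z}\big[1\{x^i=a\}\,\varphi_{z'}(x^{-i})\big],\qquad M_i=\sum_{a\in X^i}M_{i,a}.\tag{2}$$

Let $\Phi_{kz}=\mathbb E_{P_k}\varphi_z$. Independence gives $M_i=A\Phi$ and $M_{i,a}=A\operatorname{diag}_k(p_k^i(a))\Phi$. Therefore, for any choice of the functions $\varphi_z$,

$$M_{i,a}=S_{i,a}M_i,\qquad\text{where } S_{i,a}=A\operatorname{diag}_k(p_k^i(a))\,B.\tag{3}$$

Suppose that $\lambda(-i)>0$, and take the posteriors of $Q_1^{-i},\dots,Q_K^{-i}$ as the $\varphi_z$. Then $M_i$ is their Gram matrix, which is invertible by Lemma 1(ii). For a regular family, almost every linear combination $S$ of the corresponding matrices $S_{i,a}$ has distinct eigenvalues. Its spectral projectors are the products of a column of $A$ with the corresponding row of $B$. Since $B\mathbf 1=\mathbf 1$, we obtain the following formula.

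**Proposition 2.** *For a regular family, let $S$ be a generic linear combination of the matrices $M_{i,a}M_i^{-1}$ with $\lambda(-i)>0$. Let $s_1,\dots,s_K$ be its eigenvalues. Then the columns of $A$ are*

$$\Big(\prod_{l\ne k}\frac{S-s_l\,\mathrm{Id}}{s_k-s_l}\Big)\mathbf 1,\qquad k=1,\dots,K.$$

To use this formula, we must learn the $Q_z^{-i}$ on a domain of exponential size.

### 4.2. Learning the Noisy Conditional Distributions

This subsection does not assume regularity. We process the intervals $I=[s,t]$ of attributes by increasing length, and build distributions $\hat Q_z^I$ such that

$$\|\hat Q_z^I-Q_z^I\|\le\tau\quad\text{for all }z.\tag{4}$$

The accuracy $\tau$ is the same for all intervals. Put

$$W=4m^2\kappa^3,\qquad N=m^4(K+b)^5,\qquad\tau_0=\frac1{400\,m^2W^2N},$$

and assume $\tau\le\tau_0$.

Several ingredients have precedents. Hsu et al. (2012) use telescoping sums and successive conditional distributions for hidden Markov models. Liu and Li (2022) and Diakonikolas and Kane (2025) repeatedly compress moment tensors to $K$ dimensions. Liu and Moitra (2025) control the growth of errors by means of conditional queries, which are not available here. Our cancellation of low-order errors is in the spirit of higher-order bias correction (Robins et al., 2008).

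Fix $I$ and suppose that (4) holds on all its proper subintervals. The *dictionary* of $I$ consists of the distributions obtained as follows:

- Cut $I$ into at most five consecutive nonempty pieces.
- On each piece $J$, put some $\hat Q_z^J$ (if $J\ne I$) or a point mass (if $|J|=1$).
- Take the product over the pieces.

The dictionary has at most $N$ elements, which we denote by $g_l$.

**Lemma 2.** *For each $z$, there is a vector $c^*$ with $\|c^*\|\le W$ and $\|Q_z^I-\sum_lc_l^*g_l\|\le W\tau^3$.*

*Proof.* Since $Q_z^I$ is a convex combination of the $P_k^I$, it suffices to approximate each of these. Fix $k$ and omit it from the notation.

For a nonempty proper subinterval $J$, let $F^J=\sum_zB_{kz}\hat Q_z^J$, and let $F^\emptyset=1$. Since $P^J=\sum_zB_{kz}Q_z^J$, we have $\|F^J-P^J\|\le\kappa\tau$. For a proper subinterval $[u,j]$, let

$$D^{[u,j]}=F^{[u,j-1]}\otimes p^j-F^{[u,j]}.$$

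As $P^{[u,j]}=P^{[u,j-1]}\otimes p^j$, we have $\|D^{[u,j]}\|\le2\kappa\tau$.

For $u\le j<t$,
$$D^{[u,j]}\otimes P^{[j+1,t]}=F^{[u,j-1]}\otimes P^{[j,t]}-F^{[u,j]}\otimes P^{[j+1,t]}.$$
Summing over $j$ gives, for every $u\in I$,

$$P^{[u,t]}=F^{[u,t-1]}\otimes p^t+\sum_{j=u}^{t-1}D^{[u,j]}\otimes P^{[j+1,t]}.\tag{5}$$

We substitute approximations for the last factor, twice:

$$G^{[u,t]}=F^{[u,t-1]}\otimes p^t+\sum_{j=u}^{t-1}D^{[u,j]}\otimes F^{[j+1,t]},$$

$$H=F^{[s,t-1]}\otimes p^t+\sum_{j=s}^{t-1}D^{[s,j]}\otimes G^{[j+1,t]}.$$

The norm of a tensor product is the product of the norms. Hence (5) yields

$$\|P^{[u,t]}-G^{[u,t]}\|\le2m\kappa^2\tau^2,\qquad\|P^I-H\|\le m\cdot2\kappa\tau\cdot2m\kappa^2\tau^2=W\tau^3.$$

Now expand each $F$ over the $\hat Q_z$, and each $p^j$ over point masses. The terms of $D$, $G$ and $H$ have at most two, three and five factors respectively. The sums of the absolute coefficients are at most $2\kappa$, $2m\kappa^2$ and $4m^2\kappa^3$ respectively. □

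The vector $c^*$ depends on the unknown model, but the dictionary is known. We can therefore fit the coefficients.

Let $\varphi_l$ and $\Gamma$ be the posteriors and Gram matrix of the dictionary, and let $h_l=\mathbb E_{Q_z^I}\varphi_l$. Given estimates $\hat\Gamma$ and $\hat h$, solve the linear program

$$\hat c\in\arg\min_{\|c\|\le W}|c\hat\Gamma-\hat h|_\infty,\qquad\text{and put } f=\sum_l\hat c_lg_l.\tag{6}$$

**Lemma 3.** *If every entry of $\hat\Gamma$ and $\hat h$ has error at most $\tau^3$, then $\|f-Q_z^I\|\le5W\sqrt N\,\tau^{3/2}$.*

*Proof.* Lemma 2 and $0\le\varphi_l\le1$ give $|c^*\Gamma-h|_\infty\le W\tau^3$. The objective in (6) is thus at most $3W\tau^3$ at $c^*$, and hence at $\hat c$.

For $d=\hat c-c^*$, we get $\|d\|\le2W$, $|d\hat\Gamma|_\infty\le6W\tau^3$ and $|d\Gamma|_\infty\le8W\tau^3$. So $d\Gamma d^\top\le16W^2\tau^3$, and Lemma 1(ii) gives $\|\sum_ld_lg_l\|\le4W\sqrt N\tau^{3/2}$. Add the error of Lemma 2. □

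The function $f$ may take negative values, so we convert it into a distribution $f^\natural$. For a prefix $u=(x^s,\dots,x^r)$, write $f(u)$ for the sum of $f$ over all completions of $u$. The distribution $f^\natural$ draws the attributes from left to right. After the prefix $u$, it uses the law $\operatorname{nor}\big((f(ua))_a\big)$, rounded to a probability vector whose entries are multiples of $2^{-\beta}$. We take $\beta=\lceil\log_2(4mb/\tau)\rceil$ and round down all entries but the last. This moves the law by at most $\tau/(2m)$.

**Lemma 4.** *For every distribution $Q$ on the attributes of $I$, $\|f^\natural-Q\|\le2m\|f-Q\|+\tau/2$.*

*Proof.* Consider the hybrid distributions that draw a prefix of given length from $Q$ and complete it with the conditional laws of $f^\natural$. The distance between two consecutive hybrids is

$$\sum_u\big\|Q(u)f^\natural(\cdot\mid u)-(Q(ua))_a\big\|,$$

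where $u$ ranges over the prefixes of one length. By Lemma 1(i), this is at most

$$2\sum_{u,a}|f(ua)-Q(ua)|+\frac\tau{2m}\le2\|f-Q\|+\frac\tau{2m}.$$

There are at most $m$ such steps. □

> **Algorithm 1** `NB-DENS`: learn the noisy conditional distributions
>
> **Input:** samples of $Q_1,\dots,Q_K$, and $\kappa$, $\tau$.
>
> For each interval $I$, by increasing length:
> 1. Form the dictionary of $I$, and estimate $\Gamma$ by sampling its elements.
> 2. For each $z$, estimate $h$ from fresh examples of $Q_z$.
> 3. For each $z$, solve (6) and set $\hat Q_z^I=f^\natural$.
>
> **Output:** $\hat Q_z=\hat Q_z^{[1,m]}$, represented by all the vectors $\hat c$.

**Proposition 3.** *For every model with $\|B\|\le\kappa$ and all $\tau,\delta\in(0,1/2)$, `NB-DENS` returns distributions satisfying $\max_z\|\hat Q_z-Q_z\|\le\tau$ with probability at least $1-\delta$. It uses $\operatorname{poly}(m,K,b,\kappa,1/\tau)\log(1/\delta)$ examples. It runs in polynomial time, and its outputs can be evaluated and sampled in polynomial time.*

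*Proof.* Replace $\tau$ by $\min(\tau,\tau_0)$. If (4) holds on the proper subintervals of $I$ and the estimates are accurate to $\tau^3$, Lemmas 3 and 4 give

$$\|\hat Q_z^I-Q_z^I\|\le10mW\sqrt N\,\tau^{3/2}+\tau/2\le\tau.$$

This covers the case $|I|=1$, where the dictionary consists of point masses. Conditionally on the earlier steps, each estimate is an average of independent variables in $[0,1]$. By Hoeffding's inequality and a union bound, $O(\tau^{-6}\log(mKN/\delta))$ draws per distribution and per interval suffice. This proves (4) by induction.

It remains to evaluate and sample the distributions. Given $x$, we tabulate the prefix probabilities $\hat Q_z^J(x^u,\dots,x^{r-1},a)$ for all intervals $J=[u,v]$ already processed, all $r\in J$, all $a\in X^r$ and all $z$. There are at most $m^3Kb$ entries.

A prefix probability of a dictionary element of $J$ is a product of at most five factors. Each factor is $0$, $1$, or an entry for a shorter interval. The prefix sums of $f$, the conditional laws of $f^\natural$ along $x$, and the entries for $J$ therefore follow from earlier entries in polynomially many operations. Every entry is a multiple of $2^{-m\beta}$, so the bit lengths remain polynomial, both here and in the programs (6).

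To sample, draw one attribute at a time and recompute the table, giving arbitrary values to the attributes not yet drawn. □

### 4.3. Estimating the Mixture Coefficients

We now use the learned posteriors in (2). Identity (3) holds exactly for them, so their error creates no bias. For a target accuracy $\varepsilon$, put

$$\sigma=\frac{\gamma^2}{8K\kappa^2},\qquad\Delta=\frac{\gamma}{12K^2b},\qquad\omega=\frac{\varepsilon}{8m},\qquad\xi=\frac{\omega\Delta\sigma}{4m\kappa^2Kb}.$$

> **Algorithm 2** `NB-UNMIX`: recover the components and the mixture coefficients
>
> **Input:** samples of $Q_1,\dots,Q_K$, and $\kappa,\gamma,\varepsilon,\delta$.
> 1. For each $i$, run `NB-DENS` on the attributes $-i$ with accuracy $\sigma$. Use the posteriors of its outputs in (2).
> 2. From fresh examples, estimate the matrices $M_{i,a}$ and the marginals $Q_z^{\{i\}}$ to entrywise accuracy $\xi$. Put $\hat M_i=\sum_a\hat M_{i,a}$.
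> 3. Let $R$ be the set of $i$ for which $\hat M_i$ is invertible and $\|\hat M_i^{-1}\|\le1/\sigma$.
> 4. Draw independent $r_{i,a}$ uniformly from $\{j/(2K^2):1\le j\le2K^2\}$. Form $\hat S=\sum_{i\in R}\sum_ar_{i,a}\hat M_{i,a}\hat M_i^{-1}$. Accept if $\hat S$ has $K$ real eigenvalues at mutual distances at least $2\Delta$. Make at most $\lceil\log_2(3/\delta)\rceil$ attempts.
> 5. Compute, to accuracy $\omega$ in norm, the left eigenvectors $y$ of $\hat S$ normalized by $y\mathbf 1=1$. Let them be the rows of $\hat B$.
>
> **Output:** $\hat A=\hat B^{-1}$ and $\hat P_k=\bigotimes_i\operatorname{nor}\big(\sum_z\hat B_{kz}\hat Q_z^{\{i\}}\big)$, using the marginals of step 2.

**Theorem 1.** *Consider a model with $\|A^{-1}\|\le\kappa$ whose components are $\gamma$-regular, and let $\varepsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, after a permutation of the components, `NB-UNMIX` achieves*

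$$\|\hat A-A\|\le\varepsilon\qquad\text{and}\qquad\max_k\|\hat P_k-P_k\|\le\varepsilon.$$

*Its running time is polynomial in $m$, $K$, $b$, $\kappa$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\delta)$. The number of examples it needs from each mixture is*

$$\operatorname{poly}(m,K,b,\kappa,1/\gamma)\log\frac1\delta+O\Big(\frac{m^4K^8b^4\kappa^8}{\gamma^6\,\varepsilon^2}\log\frac{mKb}\delta\Big).$$

*Proof.* By Proposition 3 and Hoeffding's inequality, steps 1 and 2 each succeed with probability at least $1-\delta/3$ at this sample size. Assume that they do.

*The set $R$ contains every $i$ with $\lambda(-i)\ge\gamma$.* For such an $i$ and any row vector $d$,

$$\Big\|\sum_zd_z\hat Q_z^{-i}\Big\|\ge\gamma\|dA\|-\sigma\|d\|\ge\Big(\frac\gamma\kappa-\sigma\Big)\|d\|\ge\frac{15\gamma}{16\kappa}\|d\|.$$

By Lemma 1(ii), the Gram matrix $\Gamma$ of the $\hat Q_z^{-i}$ satisfies $d\Gamma d^\top\ge7\sigma\|d\|^2$. The entries of $M_i-\Gamma$ are bounded by $\sigma$, and those of $\hat M_i-M_i$ by $b\xi\le\sigma$. Hence $d\hat M_id^\top\ge5\sigma\|d\|^2$. It follows that $|\hat M_id^\top|_\infty\ge5\sigma|d|_\infty$ for all $d$, so $i\in R$.

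*The perturbation is small.* For $i\in R$, identity (3) gives

$$\hat M_{i,a}\hat M_i^{-1}-S_{i,a}=\big[(\hat M_{i,a}-M_{i,a})-S_{i,a}(\hat M_i-M_i)\big]\hat M_i^{-1}.$$

Let $S=\sum_{i\in R,a}r_{i,a}S_{i,a}=A\operatorname{diag}(s_k)B$, where $s_k=\sum_{i\in R,a}r_{i,a}p_k^i(a)$. For each $i$ we have $\|\sum_ar_{i,a}S_{i,a}\|\le\kappa$. Therefore $\|\hat S-S\|\le2m\kappa Kb\xi/\sigma$, and

$$B\hat SA=\operatorname{diag}(s_k)+E,\qquad\|E\|\le\omega\Delta/2.\tag{7}$$

*Step 4 succeeds.* For $k\ne l$, regularity provides $i\in R$ and $a$ with $|p_k^i(a)-p_l^i(a)|\ge\gamma/b$. Given the other coefficients, the event $|s_k-s_l|<3\Delta$ confines $r_{i,a}$ to an interval of length at most $1/(2K^2)$. Its probability is thus at most $1/K^2$.

With probability at least $1/2$, all the gaps are therefore at least $3\Delta$. In that case, by (7) and Gershgorin's theorem, each disc of radius $\omega\Delta/2$ centred at an $s_k$ contains exactly one eigenvalue of $\hat S$. This eigenvalue is real because $\hat S$ is real, and the draw is accepted. So step 4 fails with probability at most $\delta/3$.

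*The eigenvectors are accurate.* Consider any accepted draw. Every eigenvalue lies in one of these discs, and no disc contains two. We may thus number the eigenvalues so that $|\hat s_k-s_k|\le\omega\Delta/2$. Then $|\hat s_k-s_l|\ge\Delta$ for $l\ne k$.

Let $y$ be a left eigenvector for $\hat s_k$. Put $v=yA$ and $e=\sum_{l\ne k}|v_l|$. By (7), $(\hat s_k-s_l)v_l=(vE)_l$, so

$$e\le\frac\omega2\|v\|\le\frac\omega2\big(|v\mathbf 1|+2e\big).$$

Hence $e\le\omega|v\mathbf 1|$. In particular $y\mathbf 1=v\mathbf 1\ne0$. After normalization, $v$ is within $2\omega$ of the $k$-th unit vector. Including the numerical error of step 5, we obtain $\|\hat BA-\mathrm{Id}\|\le3\omega$.

*The outputs are accurate.* Since $\hat A=A(\hat BA)^{-1}$, we have $\|\hat A-A\|\le3\omega/(1-3\omega)\le\varepsilon$. Moreover $\|\hat B\|\le2\kappa$, so

$$\Big\|\sum_z\hat B_{kz}\hat Q_z^{\{i\}}-p_k^i\Big\|\le3\omega+2\kappa b\xi\le4\omega.$$

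Lemma 1(i) and a sum over the attributes give $\|\hat P_k-P_k\|\le8m\omega=\varepsilon$.

Steps 3 to 5 use rational linear algebra and the isolation and approximation of real roots of rational polynomials. Both take polynomial time. □

### 4.4. Learning from Positive and Unlabeled Data

Suppose that clean examples are available for classes $1,\dots,K-1$, together with unlabeled examples. This is a model in which the first $K-1$ rows of $A$ are unit vectors and the last row is $w$. We have $\|A^{-1}\|\le2/w_K$, and the unit rows determine the names of the components. Theorem 1 therefore extends Corollary 1 of Denis et al. (2006).

**Corollary 1.** *For a $\gamma$-regular family with $w_K\ge\alpha$, all the priors and the distribution of the unlabeled class $K$ can be estimated to accuracy $\varepsilon$, with probability at least $1-\delta$, in time $\operatorname{poly}(m,K,b,1/\alpha,1/\gamma,1/\varepsilon,\log(1/\delta))$.*

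### 4.5. Learning the Bayes Classifier under CCCN

Under CCCN, renaming the classes does not change the data, so a convention is needed. We assume that, for some $\mu>0$,

$$\sum_kT_{kk}\ge\mu+\sum_kT_{k\pi(k)}\quad\text{for every permutation }\pi\ne\mathrm{id}.\tag{8}$$

For $K=2$, this is the usual condition that the two noise rates sum to less than $1$. If every class is mislabeled with probability at most $\eta<1/2$, then (8) holds with $\mu=2(1-2\eta)$. In that case $\|\mathrm{Id}-T\|\le2\eta$, so $\|T^{-1}\|\le1/(1-2\eta)$.

**Corollary 2.** *Assume (8), $\gamma$-regularity and $\|T^{-1}\|/\min_kw_k\le\kappa$. From*
$$\operatorname{poly}(m,K,b,\kappa,1/\gamma,1/\mu)\,\varepsilon^{-2}\log(1/\delta)$$
*noisy examples, one can compute in polynomial time a matrix $\hat T$ and a Naive Bayes classifier with the following guarantee. With probability at least $1-\delta$, $\|\hat T-T\|\le\varepsilon$ and the risk on clean labels exceeds the Bayes risk by at most $\varepsilon$.*

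*Proof.* We have $B_{kz}=(T^{-1})_{zk}\,q_z/w_k$, so $\|B\|\le\kappa$. Since $\|T^{-1}\|\ge1$, we have $w_k\ge1/\kappa$. From $1=\sum_k(T^{-1})_{zk}T_{kz}\le\|T^{-1}\|\max_kT_{kz}$, we also get $q_z\ge1/\kappa$. By the Chernoff bound, $O(\kappa(n+\log(K/\delta)))$ examples contain $n$ examples of each label with probability at least $1-\delta/3$.

Put $\varepsilon'=\min(\varepsilon,\mu)/(9K\kappa)$. Run `NB-UNMIX` with accuracy $\varepsilon'$, and estimate $q$ to within $\varepsilon'$ in norm, each with failure probability $\delta/3$. The numbers $\hat J_{kz}=\hat q_z\hat A_{zk}$ estimate $w_kT_{kz}$ with total absolute error at most $2\varepsilon'$.

Let $\hat w_k=\sum_z\hat J_{kz}$, and obtain $\hat T$ by applying $\operatorname{nor}$ to each row of $\hat J$. By Lemma 1(i), each row has error at most $4\kappa\varepsilon'\le\varepsilon$. Since $4K\kappa\varepsilon'<\mu/2$, a maximum-weight matching in $\hat T$ names the classes correctly.

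Finally, the excess risk of $x\mapsto\arg\max_k\hat w_k\hat P_k(x)$ is at most $\sum_k\|\hat w_k\hat P_k-w_kP_k\|\le3\varepsilon'$. □

## 5. Lower Bounds

### 5.1. Number of Examples

The exponent of $\varepsilon$ in Theorem 1 is optimal, and a polynomial dependence on $\kappa$ and $1/\gamma$ is necessary.

**Proposition 4.** *Let $K=m=b=2$, $\kappa\ge6$, $\gamma\le1/8$ and $\varepsilon\le1/7$. Any estimator with the guarantee of Theorem 1 for $\delta=1/3$ needs $\Omega(\kappa^2\gamma^{-4}\varepsilon^{-2})$ examples.*

*Proof.* For $t\in[1,2]$, let $(u_1,u_2)=(t,-1/t)$ and $(w_1,w_2)=(1,t^2)/(1+t^2)$. The first three moments of $u$ under $w$ are $0$, $1$ and $t-1/t$.

Under $P_k$, let both attributes take values $\pm1$ with mean $2\gamma u_k$. The classes differ by at least $4\gamma$ on both attributes, so the family is $\gamma$-regular by Proposition 1(c).

Put $\theta=3/\kappa$ and $A_{\pm,k}=w_k(1\pm\theta u_k)$. This matrix is stochastic and has determinant $2\theta t/(1+t^2)\ge4\theta/5$. Hence $\|A^{-1}\|\le\kappa$. The mixtures are

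$$Q_\pm(x)=\tfrac14\Big[1\pm2\gamma\theta(x^1+x^2)+4\gamma^2\big(1\pm\theta(t-1/t)\big)x^1x^2\Big]\ge\tfrac1{16}.$$

Compare $t=1$ with $t=1+7\varepsilon$. Each probability changes by at most $14\gamma^2\theta\varepsilon$, so the Kullback–Leibler divergence per example is $O(\gamma^4\theta^2\varepsilon^2)$.

The column sums of $A$ equal $1$ in the first case. In the second, they differ from $1$ by $(t^2-1)/(t^2+1)>4\varepsilon$. The estimator finds these sums to within $2\varepsilon$, so it distinguishes the two cases with probability at least $2/3$. Pinsker's inequality gives the bound. □

### 5.2. Identifiability Does Not Suffice for Efficient Learning

Definition 1 asks for one attribute more than linear independence does. Without that attribute, the problem becomes intractable even when there is no sampling error. The result is related to the hardness of tensor rank (Håstad, 1990), but here the number of components equals the number of mixtures and the decomposition is unique.

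**Theorem 2.** *Consider identifiable models with $m=2$, linearly independent components and $\|A^{-1}\|\le50K$. Suppose that a randomized polynomial-time algorithm, given the exact rational tables $Q_1,\dots,Q_K$ of any such model, recovers the components to accuracy $1/(2b)$ with probability at least $2/3$. Then NP = RP.*

*Proof.* We use the theorem of Valiant and Vazirani (1986): NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one.

*Step 1: quadratic constraints.* Write such a formula with AND and NOT gates. For Boolean $p$ and $q$, the equations

$$r+s+\neg p=1,\qquad r+t+\neg q=1,\qquad s+t+u=1$$

have a unique Boolean solution, and in it $r=p\wedge q$.

Encode truth values by signs $x_0,\dots,x_n$, with $n\ge3$, where $x_j=x_0$ means "true". Use a fresh variable for every occurrence of a literal in these equations. Each equation becomes $x_0(x_j+x_{j'}+x_{j''})=-1$. Copies, negations and the output condition take the form $x_ix_j=\pm1$.

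We obtain constraints $\sum_{j\in C}x_ix_j=\theta$, with $i\notin C$ and $\theta=\pm1$, in which no pair $\{i,j\}$ occurs twice. They have exactly one sign solution $x^*$ with $x_0^*=1$. In the rest of this proof, vectors are columns.

Let $V_1$ be the space of symmetric matrices $S$ with constant diagonal such that $\sum_{j\in C}S_{ij}=\theta S_{00}$ for each constraint. Its rank-one elements are the multiples of $x^*x^{*\top}$. Its subspace $V_0=\{S\in V_1:S_{00}=0\}$ has a basis

$$Z_l=v_lv_l'^\top+v_l'v_l^\top,\qquad l=1,\dots,L.$$

Here $(v_l,v_l')=(e_i,e_j)$ for a pair that occurs in no constraint. For a constraint, we fix $j_0\in C$ and take $(e_i,e_j-e_{j_0})$ for each $j\in C\setminus\{j_0\}$. We need the following property.

(∗) *If $S\in V_1$ has its columns in $\operatorname{span}(v_l,v_l')$, then $S$ is a multiple of $Z_l$.*

Indeed, such an $S$ involves at most three indices, so its constant diagonal is zero. Since $v_l$ and $v_l'$ have disjoint supports, the coefficients of $v_lv_l^\top$ and $v_l'v_l'^\top$ vanish.

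*Step 2: a basis of rank-one matrices.* Let $\mathcal G$ be the six-dimensional space of symmetric $4\times4$ matrices $Y$ with constant diagonal and $Y_{12}+Y_{13}+Y_{23}=-Y_{11}$. Up to scale, its rank-one elements are the six matrices $yy^\top$ with

$$y=(\pm y',1),\qquad y'\in\{(-1,1,1),\ (1,-1,1),\ (1,1,-1)\}.$$

Taking sums and differences over the sign shows that they are linearly independent. They thus form a basis of $\mathcal G$.

Let $\mathcal H=\mathbb R^{n+1}\oplus U_1\oplus\dots\oplus U_L$, with $U_l=\mathbb R^2$. Define an injective linear map $\iota_l:\mathbb R^4\to\mathcal H$ by

$$\iota_l(y)=(y_1v_l+y_4v_l')\oplus(y_2-y_1,\ y_3-y_1),$$

where the second part lies in $U_l$. Put $\mathcal G_l=\iota_l\mathcal G\iota_l^\top$.

(∗∗) *The elements of $\mathcal G_l$ whose $U_l$-rows vanish are exactly the multiples of $Z_l$.*

Indeed, these come from the matrices $Y\in\mathcal G$ with columns in the span of $(1,1,1,0)$ and $(0,0,0,1)$. For them, $Y_{12}=Y_{13}=Y_{23}=Y_{11}$. This forces a zero diagonal, and only the cross term remains.

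Let $V=V_1+\sum_l\mathcal G_l$ and $K=6L+1$. Let $a_1,\dots,a_{K-1}$ be the vectors $\iota_l(y)$, for all $l$ and the six values of $y$, and let $a_K=x^*$. Since $V_0\subset\sum_l\mathcal G_l$, the matrices $a_ka_k^\top$ span $V$. They are also independent. In a linear relation, each $\mathcal G_l$-part is a multiple of $Z_l$ by (∗∗), and the $Z_l$ and $x^*x^{*\top}$ are independent.

*Step 3: $V$ has no other rank-one elements.* Let $aa^\top=S+\sum_lY_l$, with $a\ne0$, $S\in V_1$ and $Y_l\in\mathcal G_l$. The blocks $U_l\times U_{l'}$ vanish for $l\ne l'$, so $a$ has at most one nonzero $U_l$-part. Whenever its $U_l$-part is zero, (∗∗) lets us absorb $Y_l$ into $S$.

If all these parts vanish, then $aa^\top\in V_1$ and $a$ is a multiple of $x^*$.

Otherwise $aa^\top=S+Y_l$ for one index $l$. A nonzero $U_l$-row of this matrix is both a row of $Y_l$ and a multiple of $a^\top$. Hence $a$ lies in the image of $\iota_l$. The columns of $S$ then lie in this image and in $\mathbb R^{n+1}$, that is, in $\operatorname{span}(v_l,v_l')$. By (∗), $aa^\top\in\mathcal G_l$, so $a$ is a multiple of some $a_k$.

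*Step 4: distributions.* Let $\ell(a)$ be the coordinate of index $0$ of $a$, plus the sum of all its coordinates in the spaces $U_l$. For each of the six vectors $y$, we have $y_2+y_3-2y_1\in\{\pm2,\pm4\}$. Hence $1\le|\ell(a_k)|\le5$, and $\ell(x^*)=1$. Rescale each $a_k$ so that $\ell(a_k)=1$. Its coordinates then lie in $[-2,2]$.

Let $b=2\dim\mathcal H$, and define an injective linear map $\Lambda:\mathcal H\to\mathbb R^b$ by

$$(\Lambda a)_{j,\pm}=\frac{\ell(a)\pm a(j)/2}{b}.$$

Each $\Lambda a_k$ is a probability vector. Put $P_k=\Lambda a_k\otimes\Lambda a_k$. These distributions are linearly independent, and by Step 3 they are the only product distributions in their span. Every model with these components is therefore identifiable.

It remains to build the mixtures without knowing $x^*$. Let $S_0\in V_1$ have unit diagonal, entries $\theta/|C|$ on the pairs of each constraint, and zeros elsewhere. The matrix $S_0-x^*x^{*\top}$ lies in $V_0$, and its coefficients on the $Z_l$ are at most $2$ in modulus. Before rescaling, each $Z_l$ is a combination of its six matrices $a_ka_k^\top$ with coefficients $\pm1/2$. Hence

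$$\Lambda S_0\Lambda^\top=P_K+\sum_{k<K}c_kP_k,\qquad|c_k|\le25.$$

The left side has total mass $(S_0)_{00}=1$, so $\sum_kc_k=0$. Define

$$Q_z=P_z\quad(z<K),\qquad Q_K=\frac{\Lambda S_0\Lambda^\top+25\sum_{k<K}P_k}{1+25(K-1)}.$$

These tables can be computed in polynomial time from the formula. They form a model with $\|A^{-1}\|\le2(1+25(K-1))\le50K$.

Finally, $(\Lambda x^*)_{j,+}-(\Lambda x^*)_{j,-}=x_j^*/b$. An estimate of $P_K$ to accuracy $1/(2b)$ thus reveals $x^*$. We try each of the $K$ returned components and keep the one that gives a satisfying assignment. □

## 6. Conclusion

Regular Naive Bayes models can be learned under unknown, well-conditioned class-conditional noise in time polynomial in the number of classes, and their parameters can be estimated at the rate $n^{-1/2}$. Linear independence of the classes is in general necessary. Independence with one attribute to spare is sufficient, whereas identifiability alone does not allow efficient recovery unless NP = RP.

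The polynomial in Proposition 3 has a large degree, and we do not claim that `NB-DENS` is practical in its present form. Reducing this degree, and finding the best exponents of $\kappa$ and $1/\gamma$, remain open.
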